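\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Which MPC Solvers Can Be Restarted from the Actor? A Classification of Spectral Solvers for Linear-Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Actor-critic model predictive control (MPC) starts an inexact solver either from the shifted previous plan or from a roll-out of the actor. We ask which solvers can be restarted from the actor every $P$ steps without making the closed loop worse than the actor. We answer this question completely for unconstrained, undiscounted linear-quadratic problems with an exact critic, and for descent methods whose step is a fixed function $f$ of the Hessian applied to the gradient. The guarantee must hold for all dimensions and horizons whenever the Hessian spectrum lies in a given interval $[m,L]$ with $0<m<L$. For finite $P$, an inexact solver has this guarantee if and only if $P=1$, the decision variables are residuals added to the actor, and $f(h)=1/(ah+b)$ with $0\le a<2$ and $(2-a)b\ge(1-a)^2L$. In every other case, an inexact solver makes some single-input problem exponentially unstable. In particular, one gradient step or one Levenberg--Marquardt step on the residuals is harmless, while two steps can destabilize. The proof uses a frequency-domain test that involves only the Hessian and the solver. Under a smoothness assumption, gradient steps and globally solved proximal steps also give a performance bound for nonlinear systems with unconstrained inputs and an inexact critic.
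\end{abstract}

\begin{IEEEkeywords}
model predictive control, reinforcement learning, suboptimal control, Toeplitz matrices
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{odel} predictive control (MPC) often has to act before its solver has converged. The initial guess then becomes part of the control law. Reinforcement learning offers a natural initial guess, the roll-out of a trained policy or \emph{actor}. It also offers a terminal cost, the estimated value function or \emph{critic}.

The AC4MPC algorithm of Reiter et al.~\cite{reiter} uses both. It accepts any plan whose predicted cost is no larger than that of the actor roll-out and that of the shifted previous plan. With an exact critic, its closed loop is no worse than the actor, whatever the solver. The real-time variant in~\cite{reiter} has two further parameters. One of its two solver instances is restarted from the actor every $P$ steps, and plans are simulated with a fraction $\alpha$ of the actor's feedback.

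The proof of the guarantee needs the shifted plan at every step, but it needs the roll-out only at the first. We therefore ask when the restarted instance could be trusted on its own. For $P=1$, one might expect any descent method to do. Each plan is then cheaper than the actor, and an exact critic predicts its cost without error. However, only the first input is applied, and this input may pay off only together with later inputs that the next restart discards.

We determine exactly which solvers, and which values of $P$ and $\alpha$, avoid this failure on all linear-quadratic problems. The solvers considered are those whose step is a fixed function of the Hessian applied to the gradient. The answer is not a matter of accuracy. A single gradient step can be harmless, whereas solvers of arbitrarily high accuracy can destabilize problems whose condition number is arbitrarily close to one.

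\subsection{Related Work}
Policy improvement by exact lookahead is classical~\cite{bertsekas}. So is the stability of suboptimal MPC that improves on the shifted plan~\cite{scokaert}. The authors in~\cite{reiter} combine the two arguments and allow for critic errors. The authors in~\cite{msaad} bound the cost relative to a guiding policy by means of terminal ingredients built from that policy, assuming optimal solutions. Sufficient stability conditions for solvers that carry their iterate from one time step to the next are given in~\cite{liao,zanelli}. The stabilizing role of warm starts in sampling-based MPC is studied in~\cite{hidden}.

Restarting from a learned policy at every step is used in~\cite{wang,ghezzi}, and the authors in~\cite{im} examine it for mismatched policies. The authors in~\cite{ghezzi} show that one Newton step reduces the suboptimality of the planned trajectory quadratically if the policy is close to the MPC law. We place no such restriction on the actor, and we study the closed loop.

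The closest result is due to Efroni et al.~\cite[Thm.~1]{efroni}. They prove that a randomized mixture of a policy and its multi-step greedy policy is an improvement in all finite Markov decision processes only if the greedy policy has full weight. They also find the admissible weights for a geometrically weighted lookahead. Our statement on damped Newton steps is a linear-quadratic counterpart of their first result. Their theorem concerns the weight given to an exactly computed policy. Ours ranges over all spectral solvers and restart periods, holds for any bound on the condition number, and yields instability.

Several of our tools have known origins. Optimizing residuals around a stabilizing feedback is the closed-loop paradigm of~\cite{rossiter}. The resulting Toeplitz structure is used for preconditioning in~\cite{mcinerney}. Our sufficient condition combines the shift argument of~\cite{reiter} with an estimate akin to gain margins of optimal regulators~\cite{shaked} and to relative error rules for proximal methods~\cite{solodov}. The counterexamples use a variant of the Carath\'eodory--Toeplitz extension theorem~\cite{grenander}, the unboundedness of interpolation at roots of unity~\cite{zygmund}, and the classical fact that a small Dirichlet integral does not bound boundary values. We are not aware of an earlier classification of the present kind.

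\subsection{Contribution}
This paper provides:
\begin{itemize}
\item a necessary and sufficient condition on a spectral solver, on $\alpha$ and on $P$ for being no worse than the actor on all linear-quadratic problems with an exact critic, with an unstable example whenever it fails (Theorem~\ref{thm:main}),
\item a frequency-domain test for a given single-input Hessian, for $\alpha=P=1$, which is exact up to its boundary case (Theorem~\ref{thm:test}),
\item the long-term performance bound of AC4MPC without a stored plan, for gradient steps and globally solved proximal steps on smooth nonlinear problems with unconstrained inputs (Theorem~\ref{thm:suff}).
\end{itemize}

\subsection{Outline}
Sect.~\ref{sec:prelim} defines the problems and solvers. Sect.~\ref{sec:restart} describes the restarted controller and proves the performance guarantee. Sect.~\ref{sec:destab} constructs the unstable examples and completes the classification. Sect.~\ref{sec:example} gives a small example, and Sect.~\ref{sec:conclusion} discusses the scope of the results.

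\section{Preliminaries}
\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $e_0$ for the first unit vector, and $\T$ for the unit circle. Integrals over $\T$ use the normalized arc length, and $\|\cdot\|_\infty$ is the maximum modulus on the closed unit disc. A sequence $(p_k)_{k\ge0}$ is identified with $p(z)=\sum_kp_kz^k$.

\subsection{Actor-Critic Model Predictive Control}
Consider a system $s_{j+1}=F(s_j,u_j)$ with $u_j\in\R^{n_u}$, a stage cost $c\ge0$, and a discount factor $\gamma\in(0,1]$. Let $\hat\pi$ be the actor, $J_{\hat\pi}$ its infinite-horizon cost, and $\hat J$ the critic. The optimal cost is $J^*$. As in~\cite{reiter}, a plan $\bu=(u_0,\dots,u_{N-1})$ at the state $s_0=s$ has the predicted cost
\begin{equation*}
V_N(s,\bu)=\sum_{k=0}^{N+R-1}\gamma^kc(s_k,u_k)+\gamma^{N+R}\hat J(s_{N+R}),
\end{equation*}
in which $u_k=\hat\pi(s_k)$ for $k\ge N$. The \emph{actor roll-out} is the plan with $u_k=\hat\pi(s_k)$ for all $k$. The \emph{shift} of $\bu$ is $(u_1,\dots,u_{N-1},\hat\pi(s_N))$.

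\begin{definition}[Instance]
An instance consists of a horizon $N\ge1$, dynamics $F(s,u)=As+Bu$, a cost $c$ that is a positive definite quadratic form in $(s,u)$, and an actor $\hat\pi(s)=Ks$ for which $A_K=A+BK$ is Schur stable. For an instance, $\gamma=1$ and $\hat J=J_{\hat\pi}$.
\end{definition}

For an instance, $V_N(s,\bu)$ is the true cost of applying $\bu$ and following the actor afterwards. Hence, $R$ plays no role.

\subsection{Spectral Solvers}
Let $\tilde\bu$ be an initial guess, with states $\tilde s_k$ simulated from $s$. We describe plans by a correction $\bv=(v_0,\dots,v_{N-1})$ through
\begin{equation}\label{eq:param}
u_k=\tilde u_k+v_k+\alpha\big(\hat\pi(s_k)-\hat\pi(\tilde s_k)\big),\qquad\alpha\in[0,1].
\end{equation}
The authors in~\cite{reiter} use this feedback term to evaluate plans. Here, it defines the variables of the solver. The value $\alpha=0$ gives single shooting. For $\alpha=1$ and the actor roll-out as initial guess, we have $u_k=\hat\pi(s_k)+v_k$, so the variables are residuals.

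For an instance, the map $\bv\mapsto\bu-\tilde\bu$ is linear, invertible, and independent of $s$ and $\tilde\bu$. Thus,
\begin{equation}\label{eq:quad}
V_N(s,\bu)=V_N(s,\tilde\bu)+2g^\top\bv+\bv^\top H\bv,
\end{equation}
where $H\succ0$ depends only on the instance and on $\alpha$. Omitting a factor of two, we call $g$ the gradient and $H$ the Hessian. Throughout, we fix $0<m<L$.

\begin{definition}[Filter]
A filter is a function $f:[m,L]\to\R$ with $0<hf(h)<2$ for all $h$. The associated spectral solver returns $\bv=-f(H)g$.
\end{definition}

No continuity is required. The two inequalities say that the solver strictly decreases~\eqref{eq:quad} whenever $g\ne0$. The solver multiplies the deviation from the minimizer by $\rho(H)$, where $\rho(h)=1-hf(h)$. The following are examples.
\begin{itemize}
\item $M$ gradient steps of length $0<\eta<2/L$ have $\rho(h)=(1-\eta h)^M$. Momentum and Chebyshev methods with fixed coefficients give other polynomials.
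\item $M$ Levenberg--Marquardt steps with dampings $\mu_i>0$ have $\rho(h)=\prod_{i=1}^M\mu_i/(h+\mu_i)$.
\item A Newton step of length $0<\tau<2$ has $f(h)=\tau/h$. The \emph{exact solver} is $f(h)=1/h$.
\item Averaging infinitely many samples $\bv\sim\mathcal N(0,\sigma^2I)$ with weights proportional to $e^{-V_N/\lambda}$, as in path integral control, is a Levenberg--Marquardt step with $\mu=\lambda/(2\sigma^2)$.
\end{itemize}

\section{Restarting the Solver from the Actor}
\label{sec:restart}
\subsection{Algorithm Description}
Alg.~\ref{alg} defines the scheme $(f,\alpha,P)$ for $P\in\{1,2,\dots\}\cup\{\infty\}$. For $P=\infty$, the roll-out is used at time $j=0$ only. For $P=1$, every plan is at least as good as the actor roll-out, so adding the comparison with the roll-out from~\cite{reiter} would change nothing.

\begin{algorithm}
\For{$j=0,1,2,\dots$}{
\eIf{$j=0$ \emph{or} $j$ \emph{is a multiple of} $P$}{
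$\tilde\bu\gets$ actor roll-out from $s_j$\;}{
$\tilde\bu\gets$ shift of the previous plan\;}
$\bu\gets$ plan~\eqref{eq:param} with $\bv=-f(H)g$\;
apply the first input of $\bu$\;}
\caption{Restarted MPC scheme $(f,\alpha,P)$}\label{alg}
\end{algorithm}

Let $\mathcal J_T(s)=\sum_{j<T}\gamma^jc(s_j,u_j)$ be the closed-loop cost from $s_0=s$. We call an instance \emph{admissible} if the spectrum of $H$ lies in $[m,L]$. We call a closed loop \emph{unstable} if $\limsup_j|s_j|^{1/j}>1$ for some initial state.

\begin{definition}
A scheme is \emph{harmless} if $\mathcal J_\infty(s)\le J_{\hat\pi}(s)$ for all admissible instances and all $s$. It is \emph{destabilizing} if its closed loop is unstable for some admissible instance with $n_u=1$.
\end{definition}

The two properties exclude each other because $c$ is positive definite. Let $\mathcal F$ be the set of filters of the form
\begin{equation}\label{eq:family}
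f(h)=\frac1{ah+b},\qquad0\le a<2,\qquad(2-a)\,b\ge(1-a)^2L.
\end{equation}
The case $a=0$ is a gradient step. The case $a=1$ is a Levenberg--Marquardt step or, for $b=0$, the exact solver. For $a>0$ and $\mu=b/a\ge0$, the conditions in~\eqref{eq:family} are equivalent to
\begin{equation}\label{eq:family2}
(1-a)^2(L+\mu)\le\mu.
\end{equation}

\subsection{Cost Decrease and Performance}
We first show that the filters in $\mathcal F$ are harmless for $\alpha=P=1$. The argument does not need linear dynamics. Let $\tilde V(s,\bv)$ be the value of $V_N$ for the plan $u_k=\hat\pi(s_k)+v_k$, and define
\begin{equation*}
V^\mu(s,\bv)=\tilde V(s,\bv)+\mu\sum_{k=0}^{N-1}\gamma^k|v_k|^2.
\end{equation*}

\begin{assumption}[Critic error]\label{as:critic}
The critic is nonnegative, and $|\hat J(s)-c(s,\hat\pi(s))-\gamma\hat J(F(s,\hat\pi(s)))|\le\delta$ for all $s$.
\end{assumption}

\begin{assumption}[Smoothness in the first input]\label{as:smooth}
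The function $\tilde V$ is differentiable in $v_0$, and for all $s$, $\bv$ and $d\in\R^{n_u}$,
\begin{equation*}
\tilde V\big(s,\bv+(d,0,\dots,0)\big)\le\tilde V(s,\bv)+\nabla_{v_0}\tilde V(s,\bv)^\top d+L|d|^2.
\end{equation*}
\end{assumption}

\begin{theorem}[Performance]\label{thm:suff}
Let Assumptions~\ref{as:critic} and~\ref{as:smooth} hold, and apply the feedback $u=\hat\pi(s)+w(s)$. Suppose that either
\begin{enumerate}
\item[(i)] $w(s)=-\frac\eta2\nabla_{v_0}\tilde V(s,0)$ with $0\le\eta\le2/L$, or
\item[(ii)] for some $\mu\ge0$ and every $s$, the function $V^\mu(s,\cdot)$ has a global minimizer $\bv^\mu(s)$ with
\begin{equation}\label{eq:relerr}
(L+\mu)\,|w(s)-v_0^\mu(s)|^2\le\mu\,|w(s)|^2.
\end{equation}
\end{enumerate}
Then, for all $s$ and $T$,
\begin{equation}\label{eq:perf}
\mathcal J_T(s)\le\tilde V(s,0)+\gamma^{N+R}\delta\sum_{j=0}^{T-1}\gamma^j.
\end{equation}
If, in addition, $\gamma<1$ and $\hat J$ is bounded along the actor's trajectory from $s$, then
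\begin{equation}\label{eq:longterm}
\mathcal J_\infty(s)\le J_{\hat\pi}(s)+\frac{2\gamma^{N+R}\delta}{1-\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
For any $\bv$, let $u=\hat\pi(s)+v_0$, $s^+=F(s,u)$ and $\bv^+=(v_1,\dots,v_{N-1},0)$. The prediction for $(s^+,\bv^+)$ follows that for $(s,\bv)$ and adds one actor step. Assumption~\ref{as:critic} at $s_{N+R}$ therefore gives
\begin{equation}\label{eq:shift}
c(s,u)+\gamma V^\mu(s^+,\bv^+)\le V^\mu(s,\bv)-\mu|v_0|^2+\gamma^{N+R}\delta.
\end{equation}

In case (i), set $\mu=0$, $W(s)=\tilde V(s,0)$ and $\bv=(w(s),0,\dots,0)$. Assumption~\ref{as:smooth} gives $V^0(s,\bv)\le W(s)$, and $V^0(s^+,\bv^+)=W(s^+)$.

In case (ii), set $W(s)=\min V^\mu(s,\cdot)$, and obtain $\bv$ from $\bv^\mu(s)$ by replacing its first entry by $w(s)$. The gradient of $V^\mu$ in $v_0$ vanishes at the minimizer. By Assumption~\ref{as:smooth} and~\eqref{eq:relerr},
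\begin{equation*}
V^\mu(s,\bv)\le W(s)+(L+\mu)|w(s)-v_0^\mu(s)|^2\le W(s)+\mu|w(s)|^2.
\end{equation*}
Moreover, $W(s^+)\le V^\mu(s^+,\bv^+)$.

In both cases,~\eqref{eq:shift} yields $c(s,u)+\gamma W(s^+)\le W(s)+\gamma^{N+R}\delta$. Summing with weights $\gamma^j$ and using $0\le W\le\tilde V(\cdot,0)$ proves~\eqref{eq:perf}. Under the additional conditions, iterating Assumption~\ref{as:critic} shows that $\hat J\le J_{\hat\pi}+\delta/(1-\gamma)$ along the actor's trajectory. Hence $\tilde V(s,0)\le J_{\hat\pi}(s)+\gamma^{N+R}\delta/(1-\gamma)$, which gives~\eqref{eq:longterm}.
\end{proof}

The bound~\eqref{eq:longterm} is the one obtained in~\cite{reiter}, but the controller stores no plan.

\begin{corollary}\label{cor:suff}
If $f\in\mathcal F$, then $(f,1,1)$ is harmless.
\end{corollary}

\begin{proof}
An admissible instance satisfies both assumptions with $\delta=0$, and $\tilde V(s,0)=J_{\hat\pi}(s)$. For $a=0$, case (i) applies with $\eta=1/b$. For $a>0$, let $\mu=b/a$. Then $\bv^\mu=-(H+\mu I)^{-1}g$ and $v_0^\mu=aw$, so~\eqref{eq:family2} implies~\eqref{eq:relerr}.
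\end{proof}

\section{Destabilizing Solvers and the Classification}
\label{sec:destab}
We now show that no other inexact scheme with restarts is harmless. Sects.~\ref{sec:test} and~\ref{sec:circ} treat $\alpha=P=1$, Sect.~\ref{sec:alpha} treats $\alpha<1$, and Sect.~\ref{sec:period} treats $P\ge2$. All instances in these four parts have a single input.

\subsection{A Frequency-Domain Test}
\label{sec:test}
Let $\alpha=P=1$. The left side of the following equation is a quadratic form in $(s,w)$ that vanishes for $w=0$. Hence, there are a row vector $E$ and a number $\phi_0$ with
\begin{equation}\label{eq:adv}
c(s,Ks+w)+\hat J(A_Ks+Bw)-\hat J(s)=2wEs+\phi_0w^2.
\end{equation}
Summing~\eqref{eq:adv} along a plan shows that
\begin{equation*}
g_k=EA_K^ks,\qquad H_{kl}=\phi_{|k-l|},\qquad\phi_d=EA_K^{d-1}B\quad(d\ge1).
\end{equation*}
Thus, $H$ is a Toeplitz matrix. It contains $\phi_0,\dots,\phi_{N-1}$, while the closed loop also depends on the later $\phi_d$.

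Write $H=U+U^\top$ with $U$ upper triangular, and define
\begin{equation*}
p=f(H)e_0,\qquad q=e_0-Up,\qquad\Xi(z)=2\re\big(p(z)\overline{q(z)}\big).
\end{equation*}
These objects depend only on $H$ and $f$. For any bounded real continuation $(\phi_d)_{d\ge N}$ of the entries of $H$, let
\begin{equation*}
G(z)=\frac{\phi_0}2+\sum_{d\ge1}\phi_dz^d,\qquad
\Delta(z)=1+\sum_{i\ge1}z^i\sum_{k=0}^{N-1}p_k\phi_{i+k}.
\end{equation*}
In the product $p(1/z)G(z)$, the positive powers of $z$ add up to $\Delta(z)-1$, and the remaining powers add up to $(Up)(1/z)$. Therefore $\Delta(z)=q(1/z)+p(1/z)G(z)$ for $0<|z|<1$. At each point of $\T$ to which $G$ extends analytically, this gives
\begin{equation}\label{eq:key}
\Delta=\bar q+\bar pG,\qquad2\re(p\Delta)=\Xi+2|p|^2\re G.
\end{equation}

For an instance, the applied correction is $w=-\ell s$ with $\ell=\sum_kp_kEA_K^k$. Its function $\Delta$ equals $1+z\ell(I-zA_K)^{-1}B$, so
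\begin{equation}\label{eq:det}
\det\big(I-z(A_K-B\ell)\big)=\det(I-zA_K)\,\Delta(z).
\end{equation}

The next lemma shows that $H$ places no restriction on the value of $G$ at a nonreal point of $\T$.

\begin{lemma}[Extension]\label{lem:ext}
Let $H=(\phi_{|k-l|})_{k,l<N}$ be real and positive definite, let $z_0\in\T\setminus\R$, and let $\re\omega>0$. There is a real polynomial $G$ with leading Taylor coefficients $\phi_0/2,\phi_1,\dots,\phi_{N-1}$ such that $\re G>0$ on $\T$ and $G(z_0)=\omega$.
\end{lemma}

\begin{proof}
As $G$ ranges over the real polynomials with $\re G>0$ on $\T$, the points $(G_0,\dots,G_{N-1},G(z_0))$ form a convex cone in $\R^N\times\C$. Suppose that the desired point is not in this cone. By separation, there are real numbers $\lambda_d,\nu_1,\nu_2$, not all zero, such that
\begin{equation*}
\Lambda(G):=\sum_{d<N}\lambda_dG_d+\nu_1\re G(z_0)+\nu_2\im G(z_0)\ge0
\end{equation*}
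on the cone, while the same functional is nonpositive at the desired point.

For $0<r<1$ and $\zeta=e^{\ii\vartheta}$, the function
\begin{equation*}
G_{r,\zeta}(z)=\frac14\left(\frac{1+r\zeta z}{1-r\zeta z}+\frac{1+r\bar\zeta z}{1-r\bar\zeta z}\right)=\frac12+\sum_{d\ge1}r^d\cos(d\vartheta)z^d
\end{equation*}
has a positive real part on $\T$. Its Taylor polynomials converge uniformly there, so $\Lambda(G_{r,\zeta})\ge0$. Write $z_0=e^{\ii\theta_0}$ and $\lambda(\vartheta)=\lambda_0+2\sum_{d=1}^{N-1}\lambda_d\cos d\vartheta$. For $\zeta\notin\{z_0,\bar z_0\}$, the limit $r\to1$ gives
\begin{equation*}
\frac{\lambda(\vartheta)}2+\frac{\nu_2}4\left(\cot\frac{\theta_0+\vartheta}2+\cot\frac{\theta_0-\vartheta}2\right)\ge0.
\end{equation*}
Since $z_0$ is not real, the bracket is unbounded in both directions near $\vartheta=\theta_0$. Hence $\nu_2=0$ and $\lambda(\vartheta)\ge0$ for all $\vartheta$. For $\zeta=z_0$, we have $\re G_{r,\zeta}(z_0)\to\infty$ as $r\to1$, so $\nu_1\ge0$.

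By the Fej\'er--Riesz theorem~\cite{grenander}, a nonnegative cosine polynomial is the squared modulus on $\T$ of a real polynomial of the same degree. Thus $\lambda(\vartheta)=|y(e^{\ii\vartheta})|^2$ for some $y\in\R^N$. The functional at the desired point equals $\frac12y^\top Hy+\nu_1\re\omega$. This is positive because $(y,\nu_1)\ne0$, which is a contradiction.
\end{proof}

\begin{theorem}[Frequency-domain test]\label{thm:test}
Let $H$ be a real symmetric Toeplitz matrix with spectrum in $[m,L]$, and consider the scheme $(f,1,1)$.
\begin{enumerate}
\item[(i)] If $\Xi>0$ on $\T$, then every single-input instance with Hessian $H$ has an exponentially stable closed loop with $\mathcal J_\infty\le J_{\hat\pi}$.
\item[(ii)] If $\Xi<0$ somewhere on $\T$, then some single-input instance with Hessian $H$ has an unstable closed loop. It can be chosen with $K=0$ and nilpotent $A$.
\end{enumerate}
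\end{theorem}

\begin{proof}
(i) The function $G$ of the instance is analytic on the closed disc. The matrices $(\phi_{|k-l|})$ of all sizes are positive definite, since each is the Hessian for some horizon. Hence $\re G\ge0$ on $\T$. By~\eqref{eq:key}, $\re(p\Delta)>0$ on $\T$, and by the minimum principle also in the disc. So neither $p$ nor $\Delta$ vanishes on the closed disc, and~\eqref{eq:det} gives stability.

Let $w_j=u_j-Ks_j$ along the closed loop, and let $g_j=EA_K^js_0$ for all $j\ge0$. Then
\begin{equation*}
w_j=-\sum_{k<N}p_k\Big(g_{j+k}+\sum_{l<j}\phi_{j-l+k}w_l\Big).
\end{equation*}
On $\T$, this reads $\Delta w=-[\bar pg]_+$, where $[\cdot]_+$ keeps the nonnegative powers of $z$. The function $1/\bar p$ contains only nonpositive powers, so $g=-[\Delta w/\bar p]_+$. Summing~\eqref{eq:adv}, and using Parseval's identity and~\eqref{eq:key}, we obtain
\begin{equation*}
\mathcal J_\infty(s_0)-J_{\hat\pi}(s_0)
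=2\re\int_\T\big(g\bar w+G|w|^2\big)
=2\re\int_\T\Big(G-\frac{p\Delta}{|p|^2}\Big)|w|^2
=-\int_\T\Xi\,\frac{|w|^2}{|p|^2}\le0.
\end{equation*}

(ii) By continuity, $\Xi(z_0)<0$ at a nonreal point $z_0\in\T$. Then $p(z_0)\ne0$, and $\omega_0=-\overline{q(z_0)}/\overline{p(z_0)}$ has a positive real part. Choose $\omega_1,\omega_2,\omega_3$ in the open right half-plane that span a triangle with $\omega_0$ in its interior. Lemma~\ref{lem:ext} gives polynomials $G^{(i)}$ with $G^{(i)}(z_0)=\omega_i$. By~\eqref{eq:key}, the associated polynomials $\Delta^{(i)}$ satisfy
\begin{equation*}
\Delta^{(i)}(z_0)=\overline{p(z_0)}\,(\omega_i-\omega_0).
\end{equation*}
These three values span a triangle with $0$ in its interior. The same holds at $rz_0$ for some $r<1$ close to one. Since $\Delta$ depends affinely on $G$, a convex combination $G$ of the $G^{(i)}$ has $\Delta(rz_0)=0$.

It remains to realize $G$. Let $n\ge\max(1,\deg G)$. For small $\varepsilon>0$, the Fej\'er--Riesz theorem gives a real polynomial $\kappa$ of degree at most $n$ with $2\re G=|\kappa|^2+(n+1)\varepsilon$ on $\T$. Take the shift register $s_j=(u_{j-1},\dots,u_{j-n})$, the actor $K=0$, and the positive definite cost
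\begin{equation*}
c(s_j,u_j)=\Big(\sum_{i=0}^n\kappa_iu_{j-i}\Big)^2+\varepsilon\big(|s_j|^2+u_j^2\big).
\end{equation*}
From $s_0=0$, every finite input sequence $u$ has the total cost $\int_\T2\re G\,|u|^2$. Hence the coefficients $\phi_d$ of this instance are those of $G$. Its Hessian is $H$, and by~\eqref{eq:det} its closed loop has the eigenvalue $1/(rz_0)$.
\end{proof}

\subsection{Circulant Hessians}
\label{sec:circ}
To apply the test to an arbitrary filter, we need Toeplitz matrices for which $f(H)$ is explicit. Circulant matrices suffice to recover the exact boundary of $\mathcal F$.

\begin{lemma}[Filters outside $\mathcal F$]\label{lem:circ}
If a filter $f$ is not in $\mathcal F$, then there is an admissible instance with $K=0$ and nilpotent $A$ on which $(f,\alpha,1)$ is unstable for every $\alpha$.
\end{lemma}

\begin{proof}
For $K=0$, the parameter $\alpha$ has no effect. By Theorem~\ref{thm:test}(ii), it suffices to assume that $\Xi\ge0$ on $\T$ for all real symmetric Toeplitz matrices with spectrum in $[m,L]$, and to deduce $f\in\mathcal F$. Let $t(h)=hf(h)$.

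\emph{Step 1: the test for a circulant.} Let $\theta_j=2\pi j/N$, and choose $h_j=h_{-j}\in[m,L]$ with indices modulo $N$. Fix $z=e^{\ii\theta}$ with $z^N\ne1$. For a real function $y$ on $[m,L]$, define
\begin{equation*}
y_d=\frac1N\sum_{j=0}^{N-1}y(h_j)e^{-\ii d\theta_j},\qquad
X_y=\frac1N\sum_{j=0}^{N-1}y(h_j)\cot\frac{\theta-\theta_j}2.
\end{equation*}
The sequence $y_d$ is real, even and $N$-periodic. The power series with coefficients $(y_d)_{d\ge0}$ is a rational function, whose value at $z$ is
\begin{equation}\label{eq:series}
\frac1N\sum_{j=0}^{N-1}\frac{y(h_j)}{1-e^{\ii(\theta-\theta_j)}}=\frac{y_0+\ii X_y}2.
\end{equation}
Let $(\phi_d)$ be the sequence obtained for $y(h)=h$. Then $H$ is a real symmetric circulant with eigenvalues $h_j$. We have $p_k=f_k$, and the convolution theorem gives $\sum_{k<N}p_k\phi_{i+k}=t_i$. For the periodic continuation of $\phi_d$, equation~\eqref{eq:series} yields
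\begin{equation*}
p(z)=(1-z^N)\frac{f_0+\ii X_f}2,\qquad\Delta(z)=\frac{2-t_0+\ii X_t}2,\qquad\re G(z)=0.
\end{equation*}
By~\eqref{eq:key},
\begin{equation}\label{eq:xicirc}
\Xi(z)=\tfrac12\re\big[(1-z^N)(f_0+\ii X_f)(2-t_0+\ii X_t)\big].
\end{equation}

\emph{Step 2: changing finitely many eigenvalues.} Write $f_*=f(L)$ and $t_*=t(L)$. Let $\mathcal V\subseteq\R^2$ be the linear span of the vectors
\begin{equation*}
D(h)=\big(f(h)-f_*,\,t(h)-t_*\big),\qquad h\in[m,L].
\end{equation*}
Given $\sigma\in\R$, choose $\psi\in(0,2\pi)$ with $\cot(\psi/2)=\sigma$. Fix a finite set $\mathcal S\subset\mathbb Z$ and values $h^{(k)}\in[m,L]$ for $k\in\mathcal S$. For a large multiple $N$ of four, set $h_j=h^{(k)}$ if $j=\pm(N/4+k)$ with $k\in\mathcal S$, and set $h_j=L$ otherwise. Let $\theta=\pi/2+\psi/N$. Then
\begin{equation*}
1-z^N=\frac2{1+\ii\sigma},\qquad\frac1N\sum_{j=0}^{N-1}\cot\frac{\theta-\theta_j}2=\sigma,
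\end{equation*}
where the second identity is~\eqref{eq:series} for $y\equiv1$. As $N\to\infty$, the weight $\frac1N\cot\frac{\theta-\theta_j}2$ tends to $2/(\psi-2\pi k)$ for $j=N/4+k$, and to zero for $j=-(N/4+k)$. Hence $f_0\to f_*$, $t_0\to t_*$, $X_f\to\sigma f_*+\xi$ and $X_t\to\sigma t_*+\upsilon$, in which
\begin{equation}\label{eq:xiups}
(\xi,\upsilon)=\sum_{k\in\mathcal S}\frac2{\psi-2\pi k}\,D(h^{(k)}).
\end{equation}
The limit of~\eqref{eq:xicirc} is
\begin{equation*}
\re\left[\Big(f_*+\frac{\sigma+\ii}{1+\sigma^2}\,\xi\Big)\big(2-t_*+\ii(\sigma t_*+\upsilon)\big)\right].
\end{equation*}
It is nonnegative by assumption. Multiplying by $1+\sigma^2$ gives
\begin{equation}\label{eq:nec}
(1+\sigma^2)f_*(2-t_*)+2\sigma(1-t_*)\xi-\xi\upsilon\ge0.
\end{equation}

The weights $2/(\psi-2\pi k)$ tend to zero as $|k|\to\infty$, and both the positive and the negative ones have divergent sums. Their finite subsums are therefore dense in $\R$, even if finitely many indices are excluded. Every element of $\mathcal V$ has the form $x_1D(h')+x_2D(h'')$. Assigning $h'$ and $h''$ to two disjoint index sets shows that the vectors~\eqref{eq:xiups} are dense in $\mathcal V$. Thus,~\eqref{eq:nec} holds for all $\sigma\in\R$ and all $(\xi,\upsilon)\in\mathcal V$.

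\emph{Step 3: solving the inequality.} A constant filter $1/b$ has $L<2b$, so it belongs to $\mathcal F$. Otherwise, $\mathcal V$ contains a vector with $\xi\ne0$. By~\eqref{eq:nec} with $\sigma=0$, the product $\xi\upsilon$ is bounded above on $\mathcal V$. Hence $\mathcal V$ is a line $\upsilon=-\mu\xi$ with $\mu\ge0$. This means that $(h+\mu)f(h)$ is a positive constant, which we call $1/a$.

Substitute $\xi=\sigma x$ in~\eqref{eq:nec}, divide by $\sigma^2$, and let $\sigma\to\infty$. We obtain
\begin{equation*}
f_*(2-t_*)+2(1-t_*)x+\mu x^2\ge0\qquad\text{for all }x\in\R.
\end{equation*}
Therefore $(1-t_*)^2\le\mu f_*(2-t_*)$. With $t_*=1/a-\mu f_*$, this simplifies to
\begin{equation*}
\Big(1-\frac1a\Big)^2\le\frac{\mu f_*}a=\frac\mu{a^2(L+\mu)}.
\end{equation*}
This is~\eqref{eq:family2}, so $f\in\mathcal F$.
\end{proof}

\subsection{The Correction Parameter}
\label{sec:alpha}
For $\alpha<1$, an error of the solver at a single eigenvalue already permits instability, even with a nearly optimal actor.

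\begin{lemma}[Partial correction]\label{lem:alpha}
Let $\alpha<1$, and let $f$ be a filter with $\rho(h)\ne0$ for some $h\in[m,L)$. For every $\varepsilon>0$ with $(1+\varepsilon)h\le L$, there is an instance with Hessian spectrum in $[h,(1+\varepsilon)h]$ and $J_{\hat\pi}\le(1+2\varepsilon)J^*$ on which $(f,\alpha,1)$ is unstable.
\end{lemma}

\begin{proof}
Let $r=\rho(h)$, so $0<|r|<1$. We first construct a real polynomial $\chi(z)=1+\sum_{i=1}^n\chi_iz^i$ without zeros in the closed disc such that
\begin{equation}\label{eq:chi}
\chi(z_1)=1-\frac1r\ \text{ for some }|z_1|<1,\qquad\|1/\chi\|_\infty^2\sum_{i=1}^ni\chi_i^2\le\varepsilon.
\end{equation}
For large $M$, the nonzero number $1-1/r$ has an $M$-th root $\nu$ with $2|\im\nu|+4|1-\re\nu|<1$. The real polynomial
\begin{equation*}
\Phi(x)=\big(1+2(\im\nu)x+4(1-\re\nu)x^2\big)^M
\end{equation*}
has no zeros in the closed disc and satisfies $\Phi(0)=1$ and $\Phi(\ii/2)=1-1/r$. Define
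\begin{equation*}
\Psi(z)=\frac1S\sum_{k=0}^l\frac{z^{4k+1}}{4k+1},\qquad S=\sum_{k=0}^l\frac1{4k+1},\qquad\chi=\Phi\circ\Psi.
\end{equation*}
We have $\|\Psi\|_\infty=\Psi(1)=1$, $\Psi(0)=0$ and $\Psi(\ii x)=\ii\Psi(x)$. Hence $\Psi(z_1)=\ii/2$ for some $z_1=\ii x$ with $0<x<1$, and $\|1/\chi\|_\infty\le\|1/\Phi\|_\infty$. Integration with respect to area gives
\begin{equation*}
\sum_ii\chi_i^2=\frac1\pi\iint_{|z|<1}|\chi'|^2\le\frac{\|\Phi'\|_\infty^2}\pi\iint_{|z|<1}|\Psi'|^2=\frac{\|\Phi'\|_\infty^2}S.
\end{equation*}
Since $S\to\infty$ as $l\to\infty$,~\eqref{eq:chi} holds for large $l$.

Now define the instance by
\begin{equation*}
s_j=(y_{j-1},\dots,y_{j-n}),\qquad y_j=u_j-\alpha Ks_j,\qquad K=-\frac{(\chi_1,\dots,\chi_n)}{1-\alpha},\qquad c(s_j,u_j)=\sum_{i=0}^n\beta_iy_{j-i}^2,
\end{equation*}
with $N=n+1$ and positive weights that satisfy $\sum_i\beta_i=h$ and $\beta_n\ge h/2$. The actor generates the recursion $y_j=-\sum_{i\ge1}\chi_iy_{j-i}$, which is stable. Let $\Gamma s=(y_0,y_1,\dots)$ be its solution from $s_0=s$. It satisfies
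\begin{equation*}
\chi(z)\sum_{j\ge0}y_jz^j=-\sum_{j\ge0}z^j\sum_{i=1}^n\chi_{j+i}y_{-i},
\end{equation*}
with $\chi_i=0$ for $i>n$. The Hankel matrix on the right has the squared Frobenius norm $\sum_ii\chi_i^2$. Thus $|\Gamma s|^2\le\varepsilon|s|^2$ by~\eqref{eq:chi}.

Every $y_j$ with $j\ge0$ is charged with total weight $h$. Hence any input sequence costs $J^*(s)+h\sum_{j\ge0}y_j^2$, where $J^*(s)=\sum_{i=1}^n(\beta_i+\dots+\beta_n)y_{-i}^2\ge h|s|^2/2$. This gives $J_{\hat\pi}\le(1+2\varepsilon)J^*$ and
\begin{equation}\label{eq:Vreg}
V_N(s,\bu)=J^*(s)+h\sum_{k=0}^ny_k^2+h\,|\Gamma(y_n,\dots,y_1)|^2.
\end{equation}
The parametrization~\eqref{eq:param} reads $y_k=\tilde y_k+v_k$. By~\eqref{eq:Vreg}, the spectrum of $H$ lies in $[h,(1+\varepsilon)h]$, and we have $He_0=he_0$ and $g_0=h\tilde y_0$. The solver therefore returns $y_0=r\tilde y_0$. The closed loop is the recursion with the polynomial $1+r(\chi-1)$. This polynomial vanishes at $z_1$, so $1/z_1$ is a closed-loop eigenvalue.
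\end{proof}

\subsection{The Restart Period}
\label{sec:period}
Shifting between restarts lets the solver work twice on the same inputs. We use this to reduce the case $P\ge2$ to Lemma~\ref{lem:circ}.

\begin{lemma}[Periodic restarts]\label{lem:period}
If $2\le P<\infty$ and $f$ is not the exact solver, then $(f,\alpha,P)$ is destabilizing for every $\alpha$.
\end{lemma}

\begin{proof}
Two consecutive solver calls on the same problem act as the filter $f^{(2)}(h)=(1-\rho(h)^2)/h$. We claim that $f$ and $f^{(2)}$ are not both in $\mathcal F$. If $f\in\mathcal F$ is inexact, then~\eqref{eq:family} implies $b>0$. Hence $\rho(h)=((a-1)h+b)/(ah+b)$ is a rational function of degree exactly one. So $\rho^2$ has degree two, which is impossible for a member of $\mathcal F$.

Let $(A,B,c,N)$ with $K=0$ be the instance of Lemma~\ref{lem:circ} for one of the two filters that is outside $\mathcal F$. We interleave $P$ copies of it. The new instance has the state $(s^{(0)},\dots,s^{(P-1)})$, the actor $K=0$, the horizon $NP$, and the successor state and stage cost
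\begin{equation*}
\big(s^{(1)},\dots,s^{(P-1)},As^{(0)}+Bu\big),\qquad
c(s^{(0)},u)+\varepsilon\sum_{l=1}^{P-1}\big(|s^{(l)}|^2-|s^{(0)}|^2\big).
\end{equation*}
The dynamics are nilpotent, and the cost is positive definite for small $\varepsilon>0$. Since $s_j^{(l)}=s_{j+l}^{(0)}$, the added cost terms telescope to a function of the initial state.

Copy $l$ receives the inputs at the times $j\equiv l$ modulo $P$. Up to a term that does not depend on the plan, the objective is the sum of the $P$ original objectives. After a permutation, the Hessian is therefore block diagonal, with $P$ copies of the original Hessian. The new instance is admissible, and the solver acts on each copy separately.

At a restart, the planned inputs of all copies are set to zero. Copy $0$ applies its first input after one solver call. Copy $1$ applies its first input one time step later. In between, its state is unchanged and the shift retains its $N$ planned inputs, so it receives two calls on the same problem. Sampled every $P$ steps, copies $0$ and $1$ thus follow the schemes $(f,\alpha,1)$ and $(f^{(2)},\alpha,1)$. One of them is unstable.
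\end{proof}

\subsection{Classification}
\begin{theorem}[Classification]\label{thm:main}
Let $0<m<L$, let $f$ be a filter on $[m,L]$, and let $\alpha\in[0,1]$ and $P\in\{1,2,\dots\}\cup\{\infty\}$. The scheme $(f,\alpha,P)$ is harmless if at least one of the following holds:
\begin{enumerate}
\item[(a)] $P=\infty$,
\item[(b)] $f(h)=1/h$,
\item[(c)] $P=1$, $\alpha=1$, and $f(h)=1/(ah+b)$ with $0\le a<2$ and $(2-a)b\ge(1-a)^2L$.
\end{enumerate}
In all other cases, it is destabilizing.
\end{theorem}

\begin{proof}
Case (a) is the known argument of~\cite{scokaert,reiter}. The first plan costs at most $J_{\hat\pi}(s_0)$. Each shift lowers $V_N\ge0$ by the stage cost just paid, and the solver does not raise it. Case (c) is Corollary~\ref{cor:suff}. In case (b), the plan does not depend on $\alpha$ or $P$, so case (c) applies with $(a,b)=(1,0)$.

Suppose that none of the three cases holds. If $P\ge2$, Lemma~\ref{lem:period} applies. If $P=1$ and $f\notin\mathcal F$, Lemma~\ref{lem:circ} applies. Otherwise, $P=1$, $\alpha<1$, and $f\in\mathcal F$ is inexact. Then $\rho$ has at most one zero, and Lemma~\ref{lem:alpha} applies.
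\end{proof}

\begin{corollary}[Standard solvers]\label{cor:standard}
Let $\alpha=P=1$.
\begin{enumerate}
\item[(i)] A polynomial filter is harmless if and only if it is constant. In particular, $M$ gradient steps of length $0<\eta<2/L$ are harmless for $M=1$ and destabilizing for every $M\ge2$.
\item[(ii)] $M$ Levenberg--Marquardt steps with fixed positive dampings are harmless for $M=1$ and destabilizing for every $M\ge2$.
\item[(iii)] A Newton step of length $0<\tau<2$ is destabilizing unless $\tau=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The polynomials in $\mathcal F$ are the constant filters. In (ii), the rational function $\rho$ has degree $M$, and $M=1$ is the case $a=1$. In (iii), we have $b=0$, for which~\eqref{eq:family} forces $a=1$.
\end{proof}

Cross terms in the cost are not essential to the counterexamples. Write $c=|C(s,u)|^2+\varepsilon(|s|^2+|u|^2)$ with a linear map $C$ and a small $\varepsilon>0$. Add a state $x^+=C(s,u)$ that the actor ignores, and use the cost $|x|^2+\varepsilon(|s|^2+|u|^2)$. This adds only $|x_0|^2$ to $V_N$. Hence Theorem~\ref{thm:main} remains true if the costs are required to have diagonal weights.

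\section{An Illustrative Example}
\label{sec:example}
The following example can be checked by hand. Consider the shift register $s_j=(u_{j-1},\dots,u_{j-4})$ with $c(s,u)=|s|^2+u^2$ and $N=5$. The optimal input is $u=0$. Let the actor place all four poles at $0.8$, which corresponds to $\chi(z)=(1-0.8z)^4$. Let $\alpha=0$ and $P=1$.

Equation~\eqref{eq:Vreg} holds with $y_k=u_k$ and $h=5$. With $t=5f(5)$, the closed-loop polynomial is
\begin{equation*}
t+(1-t)(1-0.8z)^4.
\end{equation*}
The actor ($t=0$) and exact MPC ($t=1$) are both stable. For $0<t<1$, let $x=(t/(1-t))^{1/4}$. The spectral radius of the closed loop is
\begin{equation*}
\frac{0.8}{|1-xe^{\ii\pi/4}|}=\frac{0.8}{\sqrt{1-\sqrt2\,x+x^2}}.
\end{equation*}
It exceeds one for all $t\in[0.02,0.57]$. At $t=1/2$, it equals $0.8/\sqrt{2-\sqrt2}\approx1.045$.

A Newton step of length $1/2$ is therefore unstable, although each of its plans removes three quarters of the actor's excess cost. Gradient descent with a sufficiently small step has $t=1-(1-5\eta)^M$. It is stable for few iterations, unstable for an intermediate number, and stable again for many. One Levenberg--Marquardt step with $\mu=5$ also has $t=1/2$ and is unstable. With $\alpha=1$, the same step is stable and no worse than the actor by Corollary~\ref{cor:suff}.

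\section{Conclusion, Discussion, and Outlook}
\label{sec:conclusion}
On linear-quadratic problems with an exact critic, every spectral descent method is harmless if it always continues from the shifted plan. With periodic restarts from the actor, the only harmless inexact methods are single steps on the residuals with a Hessian model $aH+bI$ that satisfies~\eqref{eq:family}, restarted at every time step.

This does not conflict with the guarantee in~\cite{reiter}. It shows that the comparison with the shifted plan cannot be dropped, and that the comparison with the actor is no substitute for it. A controller that stores no plan can instead optimize residuals with a proximal term centered at the actor. It may then use any iterative method, provided that it stops only once~\eqref{eq:relerr} holds. For a given single-input Hessian, the test of Theorem~\ref{thm:test} is an alternative.

The classification is a worst-case statement over all horizons and state dimensions. For accurate solvers and well-conditioned Hessians, our counterexamples can be extremely large, because they rely on the divergence of the harmonic series. We have not determined the shortest horizon at which a given solver fails. The classification also does not cover steps that depend nonlinearly on the gradient, such as conjugate gradients with a fixed iteration count, and the positive results do not cover input constraints. These cases remain open.

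\end{document}
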